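# Learning Higher-Order Markov Random Fields with Soft Spins Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for learning a worst-case Markov random field with $t$-wise interactions from independent samples take time $n^{\Theta(t)}$. For binary spins, noisy parities suggest that this is unavoidable. We show that the barrier disappears for multilinear fields whose spins are continuous or have enough levels. Our algorithm recovers the graph and the interactions in time $n^2\log n$ times a function of the model's parameters, whatever the order. It needs no correlation decay, no genericity, and no knowledge of the single-spin measures.

A number of levels polynomial in the degree and width suffices. Conversely, for every fixed number of levels, no statistical query algorithm is fixed-parameter tractable. We also detect direct interactions in the presence of hidden spins, and recover the two-hop structure of restricted Boltzmann machines with continuous visible units.

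The method adapts the residual tail filter that Chen, Klivans and Meka introduced for ReLU networks. Here the informative tail lies outside the support of the data, and we reach it by extrapolation.

## 1 Introduction

This paper concerns structure learning for the following family of distributions.

**Definition 1.1 (Multilinear fields).** Let $\mu_1,\dots,\mu_n$ be probability measures on $[-1,1]$, called *base measures*, and let $H(x)=\sum_S\theta_S\prod_{i\in S}x_i$. The associated *field* has density proportional to $e^{H(x)}$ with respect to $\mu_1\otimes\dots\otimes\mu_n$. Write
$$h_i=\partial_iH,\qquad c_{ij}=\partial_i\partial_jH .$$
The *graph* $G$ has an edge $ij$ when $c_{ij}\not\equiv0$. The *order* is $\deg H$. The field has *width* $\lambda\ge1$ if $|h_i|\le\lambda$ on $[-1,1]^n$ for all $i$.

These are the standard models in which each spin, given the others, follows a one-parameter exponential family [Bes74, YRAL15]. Spins in $\{\pm1\}$ give higher-order Ising models. Other base measures describe ordinal and continuous data.

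**Learning higher-order fields.** Given independent samples, we want to recover $G$ and the coefficients $\theta_S$ with $|S|\ge2$. Linear terms cannot be separated from unknown base measures.

Regressing each spin on all monomials in the others takes time $n^{\Theta(t)}$ at order $t$. The usual justification for this cost is that a binary field can hide a noisy parity. That argument uses two-valued spins. To our knowledge, it was open whether the exponent must also grow with the order for ordinal or continuous spins. The answer depends on the number of levels.

**Definition 1.2 (Soft spins).** A measure $\mu$ is *$(\kappa,q)$-spread* if $\mu(I)\ge |I|/\kappa$ for every closed interval $I\subseteq[-1,1]$ of length $|I|\ge1/q$. We allow $q=\infty$.

The uniform measure on $[-1,1]$ is $(2,\infty)$-spread. The uniform measure on $\{k/q:-q\le k\le q\}$ is $(6,q)$-spread.

**Theorem 1.3 (Main).** *There is an absolute constant $C$ with the following property. Consider a field of any order, with width $\lambda$, maximum degree at most $\Delta$, and unknown $(\kappa,q)$-spread base measures. Put $K=\lambda+\Delta+\ln\kappa$ and suppose $q\ge CK^3$.*

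*Given $\lambda,\Delta,\kappa$ and $\varepsilon,\delta\in(0,\frac12)$, an algorithm draws $e^{O(K^5)}\varepsilon^{-6}\log(n/\delta)$ samples and runs in time*
$$n^2\log(n/\delta)\cdot e^{O(K^5)}\,\mathrm{poly}(1/\varepsilon).$$
*With probability at least $1-\delta$, it outputs a subgraph of $G$ containing every edge with $\|c_{ij}\|_\infty>\varepsilon$, and a polynomial whose coefficients match every $\theta_S$, $|S|\ge2$, to within $\varepsilon$.*

In particular, $G$ is recovered exactly if the nonzero interactions exceed $\varepsilon$ in magnitude. The algorithm uses the samples only to estimate means of bounded functions, so it is a statistical query (SQ) algorithm. For such algorithms, $q$ has to grow with the other parameters.

**Theorem 1.4 (See Theorem 6.1).** *Fix any finite $q$. No SQ algorithm achieves the guarantee of Theorem 1.3 for all $\lambda,\Delta,\kappa$ with query count and inverse tolerance bounded by $f(\lambda,\Delta,\kappa,\varepsilon)\,n^{O(1)}$.*

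Our edge test also works without a degree bound and with some spins unobserved.

**Theorem 1.5.** *Let $0<\alpha\le\lambda$. Consider a field of width $\lambda$, of any order and degree, in which $n$ spins are observed and any number are hidden. Suppose the observed spins have unknown $(\kappa,q)$-spread base measures with $q\ge C\lambda^3/\alpha^2$. Let*
$$B=\kappa^2\exp\big(O(\lambda^3\alpha^{-2}\log(2\lambda/\alpha))\big).$$
*From $B\log(n/\delta)$ samples, in time $n^2\,\mathrm{poly}(B)\log(n/\delta)$, one can output a set of observed pairs that, with probability $1-\delta$, contains only edges of $G$ and contains every observed pair with $\mathbb E[c_{ij}^2]\ge\alpha^2$.*

Thus a direct interaction can be distinguished from correlation caused by hidden spins. In this generality an exponential dependence on $1/\alpha$ is necessary.

**Example 1.6.** Let $\alpha\le1/4$. Give the observed spins $x_1,x_2$ the uniform base measure. Give the hidden spins $y_1,y_2$ the base measure $N(0,\alpha)$ conditioned on $[-1,1]$. Its Laplace transform is $e^{\alpha z^2/2}(1+O(e^{-1/(8\alpha)}))$ for $|z|\le2$. The two fields
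$$H=\alpha x_1x_2+x_1y_1+x_2y_2,\qquad H'=(x_1+x_2)y_1$$
have width $2$. Both have observed density proportional to $e^{\alpha(x_1+x_2)^2/2}(1+O(e^{-1/(8\alpha)}))$. Only the first has the edge $12$, and distinguishing them takes $\Omega(e^{1/(8\alpha)})$ samples.

The same technique removes a second parity barrier. A *restricted Boltzmann machine* (RBM) has hidden spins $y_k$ with the uniform base measure on $\{\pm1\}$, and
$$H=\sum_i\theta_ix_i+\sum_k\theta'_ky_k+\sum_{i,k}w_{ik}x_iy_k .$$

**Theorem 1.7.** *Consider an RBM in which $|\theta_i|+\sum_k|w_{ik}|$ and $|\theta'_k|+\sum_i|w_{ik}|$ are at most $\lambda$, and each visible unit has at most $\Delta$ hidden neighbors. Suppose each visible base measure is known, and is either a $(\kappa,\infty)$-spread measure on $[-1,1]$ or the standard Gaussian (with $\kappa=5$). Let $0<\alpha\le1$.*

*With probability $1-\delta$, all overlaps $O_{ij}=\sum_k\min(|w_{ik}|,|w_{jk}|)$ can be estimated to within $\alpha$ from $N=\kappa^2\exp(\mathrm{poly}(\lambda\Delta/\alpha))\log(n/\delta)$ samples, in time $O(n^2N)$.*

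If the nonzero weights have magnitude at least $3\alpha$, this determines which visible units share a hidden neighbor. The signs of the weights are arbitrary.

### 1.1 Prior Work on Provably Learning Markov Random Fields

**Algorithmic results.** Bresler [Bre15] learned bounded-degree Ising models in time $\tilde O(n^2)$ at every temperature. For order $t$ over finite alphabets, the algorithms of [HKM17, KM17, VML20] take time $n^{\Theta(t)}$.

For continuous spins, [YRAL15, YNL18, SSW21] give guarantees for pairwise models, and [YNL18] allows unknown base measures. The estimator of [RMVL21] treats higher orders by fitting all candidate monomials. We know of no earlier worst-case algorithm for our class whose exponent in $n$ is independent of the order.

Our improvement is in this exponent. Our dependence on $\lambda,\Delta,\varepsilon$ is worse than that of the regression methods, and the finite-alphabet algorithms also handle potentials that are not multilinear.

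**The parity barrier.** For binary spins, [BGS14] gives an SQ lower bound and [KM17] gives a reduction from sparse parity with noise. Earlier ways around the barrier change the problem. One can assume correlation decay and nonvanishing edge correlations [BMS08], or observe a Glauber trajectory in place of independent samples [GMM25].

Learning general binary RBMs is also as hard as sparse parity with noise [BKM19]. Nearly quadratic algorithms for them rely on conditions such as ferromagnetism [BKM19, Goe20].

### 1.2 Other Related Work

**Filtering.** Our plan comes from Chen, Klivans and Meka [CKM20], who build on [CM20]; see [DIKR25] for an extension to general homogeneous multi-index models. They examine a far tail, where a Lipschitz bound forces relevant directions to show up in second-order statistics. They then repeat the test on the residual of the current hypothesis. We use both steps.

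Andoni, Panigrahy, Valiant and Zhang [APVZ14] observed a related gap between Boolean and continuous inputs for sparse polynomial regression under product measures.

**Other ingredients.** We form residuals by the reweighting used in interaction screening [VMLC16]. Cancelling unknown base measures by a cross ratio is the device behind [YNL18]. Signed estimators that extrapolate beyond the observed range appear in population recovery [MS13]. Example 1.6 is the Hubbard–Stratonovich identity, and the last step of our lower bound is the standard SQ argument [FGRVX17].

## 2 Proof Overview

**A tail that separates edges from non-edges.** Fix two spins $s=x_i$ and $u=x_j$. Given the other spins, their density is proportional to $e^{as+bu+csu}$, where $c=c_{ij}$. Their marginal density is therefore a positive mixture of such functions.

If $ij$ is not an edge, then $c=0$, and the mixture is at most $e^{O(\lambda T)}$ at the points $(\pm T,\pm T)$. This holds however strongly the two spins are correlated through the rest of the graph. If $ij$ is an edge, the average over these four points grows at least like $\mathbb E\cosh(cT^2)$. The signs of $c$, which cancel in a parity, do not cancel here.

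**Reaching the tail.** No sample lies outside $[-1,1]^2$. However, the mixture is an entire function of controlled growth, so its values on a grid determine its values at $(\pm T,\pm T)$ to high accuracy. The filter is a signed combination of cell frequencies. This is where we need many levels.

Unknown base measures multiply the rows and columns of the grid by unknown factors. We cancel these by cross ratios and ask, by a linear program, whether a non-edge could explain the result. For a strong edge, the filter proves that it cannot.

**Working with the residual.** Detecting an edge of strength $\varepsilon$ directly costs $\exp(\mathrm{poly}(\lambda/\varepsilon))$. Suppose instead that we know functions $g_i$ within $\rho$ of $h_i$. Weighting each sample by $e^{-x_ig_i-x_jg_j}$ replaces $\lambda$ by $\rho$ in the non-edge growth rate. We then seek only edges of strength about $\rho/\Delta$. Once they are found, refitting on the known neighbors halves $\rho$.

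**What fails with few levels.** For a fixed alphabet, we take a mixture of product measures indexed by a code, so that any $r$ spins are independent. The components lie near distant vertices of the cube, so a single multilinear $H$ can imitate all of them. A fixed-point argument then restores exact $r$-wise independence.

**Remark 2.1.** Continuity alone does not make pairs informative. With uniform base measures and $H=\cos(\pi(x_1+\dots+x_t))$, any $t-1$ spins are independent. We make no claim about potentials that are not multilinear.

## 3 Technical Preliminaries

Throughout, $\|\cdot\|_\infty$ is the supremum over the solid cube, $\Delta\ge1$, and time counts arithmetic operations.

### 3.1 Elementary Facts

**Fact 3.1.** *A multilinear $f$ attains $\|f\|_\infty$ at a vertex and satisfies $\|\partial_jf\|_\infty\le\|f\|_\infty$. Each of its coefficients is at most $\|f\|_\infty$ in magnitude.*

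*Proof.* The value $f(x)$ is a convex combination of vertex values, and $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. Coefficients are iterated derivatives at $0$. ∎

Let $\varphi(x)=\cosh x-1=2\sinh^2(x/2)$. The next fact follows from this formula and the power series.

**Fact 3.2.** *For $x,y\ge0$ and $L\ge1$,*
$$\varphi(x)\ge x^2/2,\qquad \varphi(Lx)\ge L^2\varphi(x),\qquad \varphi(x+y)\ge e^y\varphi(x).$$
*Also, $x\mapsto\varphi(\sqrt x)$ is convex.*

### 3.2 Anti-Concentration

Given the other spins, $x_i$ has density $e^{x_ih_i}/Z_i$ with respect to $\mu_i$, where $Z_i=\int e^{sh_i}d\mu_i(s)$. We have
$$e^{-2\lambda}\le e^{x_ih_i}/Z_i\le e^{2\lambda}.\tag{1}$$
For a set $A$ of at most $\Delta$ spins and $v\in\{\pm1\}^A$, define the *corner*
$$C_v=\{x: v_kx_k\ge1-\tfrac1{100\Delta}\text{ for all }k\in A\}.$$
Put $p=(e^{-2\lambda}/(100\kappa\Delta))^\Delta$, so that $\ln(1/p)=O(K^2)$.

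**Lemma 3.3.** *In the setting of Theorem 1.3, $\Pr[C_v]\ge p$ for every corner, and $\Pr[|c_{ij}|\ge\frac12\|c_{ij}\|_\infty]\ge p$ for every pair.*

*Proof.* Since $q\ge100\Delta$, the first claim follows from (1) and the chain rule. The polynomial $c_{ij}$ involves at most $\Delta$ spins. By Fact 3.1, on the corner at a maximizing vertex it differs from its value at that vertex by at most $\|c_{ij}\|_\infty/100$. ∎

### 3.3 Grids and Bins

For $m\ge1$ and $0\le k\le m$, let
$$I_k=\Big[-1+\frac{2k}{m+1},\,-1+\frac{2k+1}{m+1}\Big].$$
An *$m$-grid* is a set $\{s_0,\dots,s_m\}\times\{u_0,\dots,u_m\}$ with $s_k,u_k\in I_k$.

**Lemma 3.4.** *Let $m+1\le q$ and $0<\xi\le1$, and put $\beta=\xi e^{-2\lambda}/(2\kappa(m+1))$. With probability $1-\delta$, from $O(\beta^{-1}\log(n/(\beta\delta)))$ samples we can find, for every $i$ and $k$, an interval $B_{ik}\subseteq I_k$ of length at most $\xi$ with $\mu_i(B_{ik})\ge\beta e^{-2\lambda}/4$.*

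*Proof.* Split $I_k$ into $\lceil1/\xi\rceil$ equal bins and choose the one that $x_i$ visits most often. By (1), some bin has probability at least $\beta$. By Chernoff bounds, the chosen bin has probability at least $\beta/4$. Apply (1) again. ∎

## 4 Tails of Exponential Mixtures

Write $E_{a,b,c}(s,u)=e^{as+bu+csu}$. For $T\ge1$, define the *tail filter*
$$D_Tf=\frac14\sum_{\sigma,\sigma'\in\{\pm1\}}f(\sigma T,\sigma'T)-f(0,0).$$

**Lemma 4.1.** *We always have $D_TE_{a,b,c}\ge\varphi(cT^2)$. If $|a|,|b|\le2\rho$, then $D_TE_{a,b,0}\le\varphi(4\rho T)$.*

*Proof.* The four-point average equals
$$\tfrac12e^{cT^2}\cosh((a+b)T)+\tfrac12e^{-cT^2}\cosh((a-b)T).$$
Both hyperbolic cosines are at least $1$. In the second case, both are at most $\cosh(4\rho T)$. ∎

Given an $m$-grid, let $\mathcal If$ be the polynomial of degree at most $m$ in each variable that agrees with $f$ on the grid.

**Lemma 4.2.** *Let $T\ge1$ and $|s|,|u|\le T$.*

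1. *We have $|\mathcal If(s,u)|\le(11T)^{2m}\max_{\rm grid}|f|$.*
2. *If $|a|,|b|,|c|\le2\rho$ and $m+1\ge4000\rho T^2$, then*
$$|\mathcal IE_{a,b,c}(s,u)-E_{a,b,c}(s,u)|\le4\Big(\frac{2000\rho T^2}{m+1}\Big)^{m+1}.$$

*Proof.* The nodes satisfy $|s_k-s_l|\ge|k-l|/(m+1)$. Their Lagrange polynomials therefore satisfy
$$\sum_k|\ell_k(s)|\le\sum_k\frac{(2T)^m(m+1)^m}{k!(m-k)!}=\frac{(4T)^m(m+1)^m}{m!}\le(4eT)^m .$$
Using this in each variable proves part 1.

For part 2, put $z=as+bu+csu$. Interpolation reproduces $\sum_{k\le m}z^k/k!$ exactly. When $|z|\le(m+1)/2$, the Taylor remainder is at most $2(e|z|/(m+1))^{m+1}$. We have $|z|\le6\rho$ on the grid and $|z|\le6\rho T^2$ at $(s,u)$. By part 1, the error is at most
$$2(121T^2)^m\Big(\frac{6e\rho}{m+1}\Big)^{m+1}+2\Big(\frac{6e\rho T^2}{m+1}\Big)^{m+1}.$$
The claim follows because $726e<2000$. ∎

## 5 Filtered Pair Tests

Section 5.1 describes the reweighted law of a pair, and Section 5.2 turns this into an edge test. Section 5.3 reduces the residual once the strong edges are known. Section 5.4 proves Theorems 1.3 and 1.5.

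### 5.1 The Reweighted Law of a Pair

Fix $i\ne j$ and $0<\rho\le\lambda$. Suppose we have functions $g_i,g_j$ that depend on neither $x_i$ nor $x_j$ and satisfy
$$\|h_i-g_i\|_\infty\le\rho,\qquad\|h_j-g_j\|_\infty\le\rho.\tag{2}$$
Write $H=H_0+a_0x_i+b_0x_j+cx_ix_j$, where $H_0,a_0,b_0$ and $c=c_{ij}$ are functions of the other spins. Put $a=a_0-g_i$ and $b=b_0-g_j$. By (2),
$$|a+cu|\le\rho,\qquad|b+cs|\le\rho\qquad\text{for }s,u\in[-1,1].\tag{3}$$
In particular, $|a|,|b|,|c|\le\rho$.

The normalizer $Z=\iint E_{a_0,b_0,c}\,d\mu_id\mu_j$ lies in $[e^{-2\lambda},e^{2\lambda}]$. Hence $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,/Z]/\mathbb E[1/Z]$ is an expectation over the other spins, with density at least $e^{-4\lambda}$ relative to their true law. Define
$$P(s,u)=\mathbb E'\,E_{a,b,c}(s,u).$$
Conditioning on the other spins shows that, for intervals $B,B'$,
$$\mathbb E\big[\mathbf 1\{x_i\in B,\ x_j\in B'\}\,e^{-x_ig_i-x_jg_j}\big]=\mathbb E[1/Z]\int_{B\times B'}P\,d\mu_i\,d\mu_j.\tag{4}$$
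By (3), on $[-1,1]^2$ the function $\ln P$ is $\rho$-Lipschitz in each variable and has magnitude at most $2\rho$.

Let $\mathcal M(\rho)$ be the cone of functions $\int E_{a,b,0}\,d\nu(a,b)$, where $\nu$ is a finite positive measure on $[-\rho,\rho]^2$. The mass of $\nu$ is the value of the function at $(0,0)$. If $ij$ is not an edge, then $P\in\mathcal M(\rho)$. For every pair and all $s_0,u_0\in[-1,1]$, (3) gives
$$Q(s,u):=\frac{P(s,u_0)P(s_0,u)}{P(s_0,u_0)}\in\mathcal M(\rho).$$

### 5.2 The Edge Test

Call $(T,m)$ *admissible for $\rho$* if $T\ge1$, $1\le m\le q-1$, and
$$m+1\ge4000\rho T^2,\qquad 8\Big(\frac{2000\rho T^2}{m+1}\Big)^{m+1}\le\rho^2.$$
Set $\omega=\rho^2e^{-8\lambda}(11T)^{-2m}$ and $\xi=\omega/\rho$. Both are below $10^{-5}$.

> **TestPair**$(i,j,g_i,g_j,\rho,T,m)$
>
> 1. Find bins $B_{ik},B_{jl}$ by Lemma 3.4. Let $s_k,u_l$ be their midpoints.
> 2. Using fresh samples, estimate the left side of (4) for each $B_{ik}\times B_{jl}$ to within a factor $e^{\pm\omega}$. Call the estimates $N_{kl}$, and put $X_{kl}=N_{kl}N_{00}/(N_{k0}N_{0l})$.
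> 3. Fix a mesh of spacing at most $\omega$ in $[-\rho,\rho]^2$, with $O(\xi^{-2})$ points. Look for $F,F'\in\mathcal M(\rho)$, with mixing measures on this mesh, such that $F(0,0)=1$ and, for all $k,l$,
> $$e^{-10\omega}F'(s_k,u_l)\le X_{kl}F(s_k,u_l)\le e^{10\omega}F'(s_k,u_l).$$
> 4. Report an edge if this linear program is infeasible.

**Lemma 5.1.** *Let $(T,m)$ be admissible for $\rho$, and put $B=\kappa^2e^{O(\lambda)}(2T)^{O(m)}\rho^{-6}$. All pairs satisfying the hypotheses of Section 5.1 can be tested with $B\log(n/\delta)$ samples in total. Apart from evaluating the $g_i$, this takes time $n^2\mathrm{poly}(B)\log(n/\delta)$. With probability $1-\delta$:*

1. ***Soundness.** Every reported pair is an edge.*
2. ***Completeness.** A tested pair is reported whenever*
$$\mathbb E\,\varphi(c_{ij}T^2)\ge e^{14\lambda}\varphi(4\rho T).\tag{5}$$

*Proof.* The variables averaged in Step 2 lie in $[0,e^{4\lambda}]$. By (4) and Lemma 3.4, their means are at least $e^{-O(\lambda)}(\xi/(\kappa m))^2$. The multiplicative Chernoff bound gives the sample count, and the size of the linear program gives the time bound. Assume from now on that all estimates succeed.

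By (4) and the Lipschitz bound on $\ln P$, the estimate $N_{kl}$ equals
$$\mathbb E[1/Z]\,\mu_i(B_{ik})\,\mu_j(B_{jl})\,P(s_k,u_l)$$
up to a factor $e^{\pm2\omega}$. The unknown factors cancel in $X_{kl}$, so
$$\big|\ln X_{kl}-\ln(P/Q)(s_k,u_l)\big|\le8\omega.\tag{6}$$

For a non-edge, take $F=Q/Q(0,0)$ and $F'=P/Q(0,0)$, and round their mixing measures to the mesh. Rounding preserves mass and changes each function by a factor $e^{\pm\omega}$ on $[-1,1]^2$. By (6), the program is feasible. This proves soundness.

For completeness, suppose that $F,F'$ are feasible. We show that (5) fails. By (6), $|\ln(PF/(F'Q))|\le18\omega$ on the grid. Since $PF\le e^{4\lambda}$ there,
$$\max_{\rm grid}|PF-F'Q|\le20\,\omega e^{4\lambda}.\tag{7}$$

The function $PF$ is a probability mixture of functions $E_{a,b,c}$ with $|a|,|b|,|c|\le2\rho$, in which $c$ has its law under $\mathbb E'$. The function $F'Q$ lies in $\mathcal M(2\rho)$. It is at most $2e^{4\lambda}$ on the grid, so its mass $M$ is at most $2e^{8\lambda}$. Lemma 4.1 gives
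$$D_T(PF)\ge e^{-4\lambda}\,\mathbb E\,\varphi(cT^2),\qquad D_T(F'Q)\le M\varphi(4\rho T).$$

By Lemma 4.2(2) and admissibility, replacing $PF$ and $F'Q$ by their interpolants changes these two filter values by at most $\rho^2$ and $M\rho^2$ respectively. By Lemma 4.2(1) and (7),
$$|D_T\mathcal I(PF-F'Q)|\le40(11T)^{2m}\omega e^{4\lambda}\le\rho^2.$$
Since $\varphi(4\rho T)\ge8\rho^2$, we conclude that
$$e^{-4\lambda}\,\mathbb E\,\varphi(cT^2)\le M\varphi(4\rho T)+(M+2)\rho^2\le3e^{8\lambda}\varphi(4\rho T).$$
As $3<e^{2\lambda}$, inequality (5) fails. ∎

This proof used the width and spread assumptions only at the spins $i$ and $j$. With a degree bound, we can choose $T$ and $m$ so that the cost does not grow exponentially as $\rho$ shrinks.

**Lemma 5.2.** *In the setting of Theorem 1.3, every $\rho\in(0,\lambda]$ has an explicit admissible pair with $m=O(K^3)$ and $\ln T=O(K^2)$ for which (5) holds whenever $\|c_{ij}\|_\infty\ge\rho/(100\Delta)$.*

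*Proof.* Put $\alpha=\rho/(200\Delta)$ and $W=e^{14\lambda}/p$, so $\ln W=O(K^2)$. By Lemma 3.3, it suffices to ensure
$$\varphi(\alpha T^2)\ge W\varphi(4\rho T).\tag{8}$$
Let $T_0=800\Delta\sqrt W$ and $\rho_0=10^{-10}T_0^{-6}$. Then $\ln(1/\rho_0)=O(K^2)$.

**Case 1: $\rho\le\rho_0$.** Take $T=T_0$ and $m=2$. This pair is admissible by the choice of $\rho_0$. Since $\alpha T^2=\sqrt W\cdot4\rho T$, Fact 3.2 gives (8).

**Case 2: $\rho>\rho_0$.** Take $T=\max\{1600\Delta,\sqrt{2\ln W/\alpha}\}$. Then $\alpha T^2\ge4\rho T+\ln W$, and Fact 3.2 gives (8). Moreover $\ln T=O(K^2)$ and
$$\rho T^2=O(\lambda\Delta^2+\Delta\ln W)=O(K^3).$$
Take $m+1=\lceil4000\rho T^2+\log_2(8/\rho_0^2)\rceil$. This is at most $q$ when $C$ is large enough, and the pair is admissible. ∎

### 5.3 Halving the Residual

**Lemma 5.3.** *In the setting of Theorem 1.3, let $A$ be a set of neighbors of $i$. Let $g_i$ be multilinear in $x_A$, with $\|h_i-g_i\|_\infty\le\rho\le\lambda$ and $g_i(0)=h_i(0)=0$. Suppose $\|c_{ij}\|_\infty\le\rho/(100\Delta)$ for all $j\notin A$.*

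*From $e^{O(K^2)}\rho^{-2}\log(1/\delta)$ samples, in comparable time, we can compute a multilinear $g_i'(x_A)$ with $g_i'(0)=0$ such that $\|h_i-g_i'\|_\infty\le\rho/2$ with probability $1-\delta$.*

*Proof.* Put $\gamma=\rho/100$ and $f=h_i-g_i$. Obtain $f_0$ from $f$ by setting the spins outside $A$ to zero. At most $\Delta$ of these spins appear in $f$, and $\partial_jf=c_{ij}$ for each of them. Hence $\|f-f_0\|_\infty\le\gamma$. By Fact 3.1, $|f-f_0(v)|\le2\gamma$ on the corner $C_v$, for every $v\in\{\pm1\}^A$.

Apply Lemma 3.4 to spin $i$ with $m=1$ and $\xi=1/100$. This gives bins $B_0,B_1$ whose midpoints satisfy $s_1-s_0\ge1/2$. For each $v$ and $k$, estimate
$$\mathbb E\big[\mathbf 1_{C_v}\mathbf 1\{x_i\in B_k\}e^{-x_ig_i}\big]=\mathbb E\Big[\frac{\mathbf 1_{C_v}}{Z_i}\int_{B_k}e^{sf}\,d\mu_i(s)\Big]$$
to within a factor $e^{\pm\gamma}$, and call the estimate $N_{vk}$. By Lemma 3.3 these means are at least $e^{-O(K^2)}$, so the stated number of samples suffices.

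On $C_v$, for $s\in B_k$, we have $|sf-s_kf_0(v)|\le3\gamma$. Therefore
$$\big|\ln N_{vk}-\ln\mathbb E[\mathbf 1_{C_v}/Z_i]-\ln\mu_i(B_k)-s_kf_0(v)\big|\le4\gamma .$$
Let $Y$ be the multilinear polynomial with vertex values $Y(v)=\ln(N_{v1}/N_{v0})/(s_1-s_0)$. Then $Y-f_0$ is within $16\gamma$ of one constant at all vertices, and hence on the whole cube.

Since $f_0(0)=0$, it follows that $\|Y-Y(0)-f_0\|_\infty\le32\gamma$. So $g_i'=g_i+Y-Y(0)$ has error at most $33\gamma\le\rho/2$. ∎

### 5.4 Putting the Pieces Together

> **LearnField**
>
> Start with the empty graph $\widehat G$, with $g_i=0$ for all $i$, and with $\rho=\lambda$. While $\rho>\varepsilon$:
>
> 1. Run TestPair on every pair outside $\widehat G$, with $(T,m)$ from Lemma 5.2. Add the reported pairs to $\widehat G$.
> 2. Update each $g_i$ by Lemma 5.3, taking $A$ to be the neighborhood of $i$ in $\widehat G$.
> 3. Halve $\rho$.

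*Proof of Theorem 1.3.* First absorb the linear terms of $H$ into the base measures. This replaces $(\lambda,\kappa)$ by $(2\lambda,\kappa e^{2\lambda})$, changes $K$ by a constant factor, and ensures $h_i(0)=0$. Run LearnField with the new parameters.

We claim that, at the start of each round:

- $\widehat G\subseteq G$;
- each $g_i$ is multilinear in the $\widehat G$-neighbors of $i$ and vanishes at $0$;
- $\|h_i-g_i\|_\infty\le\rho$ for all $i$.

This holds initially. If it holds at the start of a round, every pair outside $\widehat G$ satisfies the hypotheses of Section 5.1. By Lemmas 5.1 and 5.2, Step 1 adds only true edges, and leaves out only edges with $\|c_{ij}\|_\infty<\rho/(100\Delta)$. Lemma 5.3 then restores the claim at scale $\rho/2$.

At termination, $\|h_i-g_i\|_\infty\le\varepsilon$. A missing edge has $c_{ij}=\partial_j(h_i-g_i)$, so $\|c_{ij}\|_\infty\le\varepsilon$ by Fact 3.1. For $|S|\ge2$ and $i=\min S$, estimate $\theta_S$ by the coefficient of $\prod_{k\in S\setminus\{i\}}x_k$ in $g_i$. By the same fact, the error is at most $\varepsilon$.

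Use fresh samples in each round, and allow failure probability $\delta\varepsilon/(2\rho)$ at scale $\rho$. These probabilities sum to at most $\delta$. The round at scale $\rho$ uses $e^{O(K^5)}\rho^{-6}\log(n\rho/(\delta\varepsilon))$ samples. Summing over the dyadic scales $\rho>\varepsilon$ gives the sample bound, and the time bound follows in the same way. ∎

*Proof of Theorem 1.5.* Run TestPair on all observed pairs with
$$g_i=g_j=0,\qquad \rho=\lambda,\qquad T=8\lambda/\alpha,\qquad m+1=\lceil4000\lambda T^2\rceil.$$
These parameters are admissible when $C$ is large enough, and the test reads only $x_i$ and $x_j$. We have $\alpha T^2=8\lambda T\ge4\lambda T+14\lambda$. If $\mathbb E[c_{ij}^2]\ge\alpha^2$, then Jensen's inequality and Fact 3.2 give
$$\mathbb E\,\varphi(c_{ij}T^2)\ge\varphi(\alpha T^2)\ge e^{14\lambda}\varphi(4\lambda T).$$
Lemma 5.1 completes the proof. ∎

## 6 A Lower Bound for Every Fixed Alphabet

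An SQ algorithm with tolerance $\tau$ submits functions with values in $[-1,1]$. It receives their means up to an adversarial error of at most $\tau$.

**Theorem 6.1.** *Fix a finite set $\Sigma\subset[-1,1]$ containing $\pm1$, and an integer $r\ge1$. There are constants $t,\lambda$ and a distribution $\pi$ of full support on $\Sigma$ such that, for all large $n$, some family of fields has the following properties.*

1. *Each field has width $\lambda$, and each base measure is either $\pi$ or uniform on $\Sigma$.*
2. *Each graph is a single $t$-clique, with $\|c_{ij}\|_\infty\ge1$ on every edge.*
3. *On a random member of the family, an SQ algorithm with $n^{r/2}$ queries and tolerance $n^{-r/4}$ names an edge with probability $o(1)$.*

For $\Sigma=\{k/q:-q\le k\le q\}$, both base measures are $(\kappa,q)$-spread for a constant $\kappa$. Since $r$ is arbitrary, Theorem 1.4 follows. The main step is to construct the clique.

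**Lemma 6.2.** *For some $t$ and some $\pi$ of full support, there is a field on $\Sigma^t$ with uniform base measures in which any $r$ spins are independent with law $\pi$, and $\|c_{ij}\|_\infty\ge1$ for all $i\ne j$.*

*Proof.* Constants may depend on $\Sigma$ and $r$, and $t$ will be large.

**One spin.** Let $U$ be uniform on $\Sigma$, and let $U_\beta$ have density proportional to $e^{\beta s}$ with respect to $U$. Choose $2^b\ge|\Sigma|$ distinct positive numbers $\beta$, all large enough that $U_\beta(\{1\})$ and $U_{-\beta}(\{-1\})$ are at least $0.99$. Let $\mathcal B$ consist of these numbers and their negatives. Put $\pi=\mathbb E_{\beta\in\mathcal B}U_\beta$.

Let $\Pi_\beta$ be the orthogonal projection onto affine functions in $L^2(U_\beta)$, and define
$$\Gamma(f,g)=\mathbb E_\beta\langle f,\Pi_\beta g\rangle_{U_\beta}.$$
This form is symmetric and positive semidefinite. If $\Gamma(f,f)=0$, then $\sum_sf(s)e^{\beta s}=0$ for all $\beta\in\mathcal B$. A nonzero exponential sum with $|\Sigma|$ terms has fewer than $|\Sigma|$ real zeros, so $f=0$.

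Also $\Gamma(1,g)=\mathbb E_\pi g$. We can therefore choose an orthonormal basis of $L^2(\pi)$ that contains $1$ and diagonalizes $\Gamma$. Let $\sigma\in(0,1]$ be the least eigenvalue.

**A code.** Identify $\mathcal B$ with $\mathbb F_2^{b+1}$, using the first bit for the sign. Take a random linear map $\mathbb F_2^d\to\mathbb F_2^{(b+1)t}$, where $d$ is a large constant times $\log t$. By union bounds, with positive probability both of the following hold:

- any $2r(b+1)$ output functionals are linearly independent;
- every nonzero input has at least $t/4$ nonzero sign bits.

Fix such a map, and write $\beta^z\in\mathcal B^t$ for the image of $z$. For uniform $z$, any $2r$ coordinates of $\beta^z$ are independent and uniform. The sign vectors $v^z$ are at pairwise Hamming distance at least $t/4$.

Put $U_z=\bigotimes_iU_{\beta^z_i}$ and $\Pi_z=\bigotimes_i\Pi_{\beta_i^z}$. Let $R_z\subseteq\Sigma^t$ consist of the points that differ from $v^z$ in at most $t/10$ coordinates. These regions are pairwise at Hamming distance at least $2$. By Hoeffding's inequality, $U_z(R_z)\ge1-e^{-\Omega(t)}$.

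**An ideal mixture.** Let $f=(f_1,\dots,f_L)$ list all products of nonconstant basis functions on between $1$ and $r$ distinct spins. Thus $L\le t^{O(1)}$. A distribution has all its $r$-spin marginals equal to $\pi^{\otimes r}$ exactly when $f$ has mean zero under it. For $w\in\mathbb R^L$, define
$$\Psi^*(w)=\mathbb E_z\int f\,\exp\Big(\sum_lw_l\,\Pi_zf_l\Big)\,dU_z .$$
By $2r$-wise independence, $\Psi^*(0)=0$, and each entry of the Jacobian $J$ at $0$ factors into single-spin values of $\Gamma$. So $J$ is diagonal, with entries at least $\sigma^r$. All the functions $f_l$ and $\Pi_zf_l$ are bounded by a constant. Hence, for some constant $C_1\ge1$,
$$\|\Psi^*(w)-Jw\|_\infty\le C_1L^2\|w\|_\infty^2\qquad\text{when }\|w\|_\infty\le1/L.\tag{9}$$

**A field imitating the mixture.** Define a multilinear $H_w$ by its vertex values. At a vertex in $R_z$, set
$$H_w=\ln\frac{dU_z}{dU^{\otimes t}}+\sum_lw_l\,\Pi_zf_l.\tag{10}$$
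At every other vertex, set $H_w=-M$.

For $x\in\Sigma^t$, the value $H_w(x)$ is an average, with positive weights, over the vertices of the smallest face containing $x$. If $x\in R_z$, all these vertices lie in $R_z$. The right side of (10) is multilinear, so (10) holds throughout $R_z$.

If $x$ lies in no region, then some vertex of its face lies in no region. Otherwise, connectivity of the face would put all its vertices in one $R_z$, and the vertex farthest from $v^z$ would show that $x\in R_z$. For such $x$, therefore, $H_w(x)\to-\infty$ as $M\to\infty$, uniformly in $\|w\|_\infty\le1/L$.

Let $\Psi(w)=2^{-d}\int fe^{H_w}\,dU^{\otimes t}$. For $M$ large in terms of $t$, these observations give
$$\|\Psi(w)-\Psi^*(w)\|_\infty\le e^{-\Omega(t)}\qquad\text{when }\|w\|_\infty\le1/L.\tag{11}$$

Put $\eta=\sigma^r/(2C_1L^2)$, which is at least $t^{-O(1)}$. By (9) and (11), if $t$ is large and $\|w\|_\infty\le\eta$, then
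$$\|w-J^{-1}\Psi(w)\|_\infty\le\sigma^{-r}\big(C_1L^2\eta^2+e^{-\Omega(t)}\big)\le\eta.$$
Brouwer's theorem gives a $w$ with $\Psi(w)=0$. The field $H_w$ has the required marginals.

Finally, fix $i\ne j$. Flip $\lfloor t/10\rfloor-1$ other coordinates of some $v^z$, and consider the four sign choices for $(x_i,x_j)$. Three of these vertices lie in $R_z$, where $H_w$ is bounded independently of $M$. The fourth has value $-M$. So $\|c_{ij}\|_\infty\ge1$ if $M$ was chosen large enough. ∎

*Proof of Theorem 6.1.* For each $t$-set $S\subseteq[n]$, place the field of Lemma 6.2 on $S$, and let the other spins be independent with law $\pi$. The width does not depend on $n$.

Let $L_S$ be the density of this field with respect to $\pi^{\otimes n}$. Its $L^2$ norm is a constant. In the orthogonal (Efron–Stein) decomposition, $L_S-1$ has components only on sets $A\subseteq S$ with $|A|>r$. For a query $\psi$ with components $\psi_A$, Cauchy–Schwarz gives
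$$\mathbb E_S\langle\psi,L_S-1\rangle^2\le O(1)\sum_{|A|>r}\Pr_S[A\subseteq S]\,\|\psi_A\|_2^2=O(n^{-r-1}).$$

Fix the algorithm's randomness, and answer every query by its mean under $\pi^{\otimes n}$. By Markov's inequality and a union bound, all $n^{r/2}$ answers are within tolerance for all but an $O(1/n)$ fraction of the sets $S$. The resulting output does not depend on $S$, so it is an edge with probability $O(1/n^2)$. ∎

We do not determine the least number of levels needed as a function of $\lambda$ and $\Delta$. For the parameters of Theorem 1.3, our results show that it is unbounded and at most $O(K^3)$.

## References

- [APVZ14] A. Andoni, R. Panigrahy, G. Valiant, L. Zhang. Learning sparse polynomial functions. SODA 2014.
- [Bes74] J. Besag. Spatial interaction and the statistical analysis of lattice systems. JRSS B, 1974.
- [BGS14] G. Bresler, D. Gamarnik, D. Shah. Structure learning of antiferromagnetic Ising models. NeurIPS 2014.
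- [BKM19] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. STOC 2019.
- [BMS08] G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. RANDOM 2008.
- [Bre15] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC 2015.
- [CKM20] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv 2020; FOCS 2021.
- [CM20] S. Chen, R. Meka. Learning polynomials of few relevant dimensions. COLT 2020.
- [DIKR25] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
- [FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.
- [GMM25] J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. STOC 2025.
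- [Goe20] S. Goel. Learning Ising and Potts models with latent variables. AISTATS 2020.
- [HKM17] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. NeurIPS 2017.
- [KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.
- [MS13] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.
- [RMVL21] C. Ren, S. Misra, M. Vuffray, A. Lokhov. Learning continuous exponential families beyond Gaussian. arXiv 2021.
- [SSW21] A. Shah, D. Shah, G. Wornell. On learning continuous pairwise Markov random fields. AISTATS 2021.
- [VML20] M. Vuffray, S. Misra, A. Lokhov. Efficient learning of discrete graphical models. NeurIPS 2020.
- [VMLC16] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. NeurIPS 2016.
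- [YNL18] Z. Yang, Y. Ning, H. Liu. On semiparametric exponential family graphical models. JMLR, 2018.
- [YRAL15] E. Yang, P. Ravikumar, G. Allen, Z. Liu. Graphical models via univariate exponential family distributions. JMLR, 2015.

## A Deferred Proofs

### A.1 Restricted Boltzmann Machines

*Proof of Theorem 1.7.* Put $a_i=\theta_i+\sum_kw_{ik}y_k\in[-\lambda,\lambda]$ and $Z_i(a)=\int e^{as}d\mu_i(s)$. For either kind of base measure, $\ln Z_i$ vanishes at $0$ and is $\lambda$-Lipschitz on $[-\lambda,\lambda]$.

The marginal law of $y$ is proportional to $e^{\theta'\cdot y}\prod_iZ_i(a_i)$. Flipping one hidden spin changes its logarithm by at most $2\lambda^2$. Thus every assignment to at most $2\Delta$ hidden spins has probability at least $e^{-6\Delta\lambda^2}$.

The density of $(x_i,x_j)$ with respect to $\mu_i\otimes\mu_j$ is
$$P(s,u)=\mathbb E_y\frac{e^{a_is+a_ju}}{Z_i(a_i)Z_j(a_j)}.$$
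The largest exponent in this mixture is
$$\Phi(s,u)=\theta_is+\theta_ju+\sum_k|w_{ik}s+w_{jk}u|.$$
Hence $|\ln P-\Phi|\le8\Delta\lambda^2$ on all of $\mathbb R^2$. Since $|w+w'|+|w-w'|=2\max(|w|,|w'|)$,
$$4T\,O_{ij}=2\sum_{\sigma=\pm1}\big(\Phi(\sigma T,0)+\Phi(0,\sigma T)\big)-\sum_{\sigma,\sigma'=\pm1}\Phi(\sigma T,\sigma'T).\tag{12}$$

Take $T=27\Delta\lambda^2/\alpha$ and $m+1=\lceil4000\lambda T^2\rceil$. Estimate $P$ on the grid of midpoints of the intervals $I_k$ to additive error $e^{-m}(11T)^{-2m}$, by dividing the frequencies of small squares by their known base measures. Since $\ln P$ is $\lambda$-Lipschitz in each variable, squares of side $T^{-O(m)}$ and $\kappa^2T^{O(m)}\log(n/\delta)$ samples suffice for all pairs.

Now interpolate. By Lemma 4.2 with $\rho=\lambda$, the error on $[-T,T]^2$ is at most
$$e^{-m}+4e^{2\lambda^2}2^{-m-1}\le\tfrac12e^{-2\lambda T-2\lambda^2}\le P/2.$$
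The logarithm of the interpolant is therefore within $9\Delta\lambda^2$ of $\Phi$. Substituting it into (12) estimates $O_{ij}$ with error at most $12\cdot9\Delta\lambda^2/(4T)=\alpha$. ∎
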